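# A Sharp Integrality Gap for Directed Steiner Tree Without Two-Edge Steiner Paths, and Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed Steiner Tree (**DST**) asks for a cheapest set of edges through which a root reaches $k$ given terminals. Its cut relaxation has a polynomial integrality gap in general. Friggstad and Sun [2024] proved a bound of $O(\log k)$ when no Steiner node has both an in-neighbour and an out-neighbour that are Steiner nodes.

We show that the worst-case gap on these instances is $\frac{\mathrm e}{\mathrm e-1}\ln k\pm O(\ln\ln k)$. More generally, suppose that paths of Steiner nodes have at most $h$ edges, and that Steiner nodes with both kinds of neighbour have indegree one. For every fixed $h$, the worst-case gap is $\gamma_h\ln k\pm O(\ln\ln k)$ for an explicit constant $\gamma_h$. The upper bounds come from a deterministic rounding algorithm that needs no indegree constraints in the relaxation.

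We also extend the Friggstad–Sun theorem to higher connectivity. If each terminal requires $R$ edge-disjoint paths from the root, the gap on their instances is $O(R\log(2R)\log k)$, and no bound polylogarithmic in $R$ and $k$ is possible.

**Keywords and phrases** Directed Steiner Tree, Integrality Gap, Dual Fitting

## 1 Introduction

An instance of Directed Steiner Tree (**DST**) consists of a digraph $G=(V,E)$ on $n$ nodes, edge costs $c\ge0$, a root $r$, and a set $X\subseteq V-\{r\}$ of $k$ terminals. We seek a minimum-cost $F\subseteq E$ containing a path from $r$ to every terminal. We assume that $k\ge3$ and write $T=X\cup\{r\}$. Nodes outside $T$ are **Steiner nodes**. An edge or simple path using only Steiner nodes is a **Steiner edge** or **Steiner path**.

For every fixed $\epsilon>0$ there is a polynomial-time $O(k^\epsilon)$-approximation [3]. Hajiaghayi and Yun [11] recently ruled out deterministic polynomial-time polylogarithmic approximations unless $\mathbf{FPT}=\mathbf{W[1]}$. Logarithmic guarantees should therefore be sought on structured instances.

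### 1.1 The Cut Relaxation and Previous Work

Writing $\delta^{in}(S)$ for the set of edges entering $S$, the relaxation is

$$\min\Big\{c(x)=\sum_e c_ex_e\ :\ x(\delta^{in}(S))\ge1\ \ \forall S\subseteq V-\{r\}\text{ with }S\cap X\ne\emptyset,\ \ x\ge0\Big\}.\tag{DST-LP}$$

It can be strengthened by the **indegree constraints** $x(\delta^{in}(v))\le1$. The integrality gap can be $\Omega(\sqrt k)$ [21] and $\Omega(n^{0.0418})$ [16], even when Steiner paths have at most two edges.

**Special Cases.** Quasi-bipartite instances have no Steiner edges, and their gap is $O(\log k)$ [8]. Call a Steiner node a **relay** if it has both an incoming and an outgoing Steiner edge. The work closest to ours is by Friggstad and Sun [9]. They bound the gap on **relay-free** instances by $O(\log k)$, with an unspecified constant and using the indegree constraints. Hibi and Fujito [13] had given a logarithmic approximation for such instances, measured against the integer optimum.

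**Layered Graphs.** In a layered instance, $r$ forms the first layer, $X$ forms the last, and each edge advances one layer. With four layers the gap is $O(\log k)$ [7]; see [20] for the related non-metric two-level facility location problem. For any fixed number of layers, a logarithmic gap is obtained from hierarchies [19, 7] or from path variables [15, 18].

**Higher Connectivity.** In $R$-**DST**, every terminal needs $R$ edge-disjoint paths from $r$. The relaxation has $x(\delta^{in}(S))\ge R$ and $0\le x\le1$. Its gap is $O(\log(2R)\log k)$ on quasi-bipartite instances [2, 17]. Other algorithms assume that the paths from the root are short [15] or that terminals have no outgoing edges [5]. Relay-free instances need satisfy none of these assumptions.

### 1.2 Our Results

We determine the gap studied in [9] up to a lower-order term.

▶ **Theorem 1.** *The worst-case integrality gap of (DST-LP) on relay-free instances with $k$ terminals is*
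$$\frac{\mathrm e}{\mathrm e-1}\ln k\pm O(\ln\ln k),$$
*with or without the indegree constraints.*

This is a special case of the next two theorems. A **stem** is a Steiner path, possibly a single node, whose first node has an incoming edge from $T$. An instance has

- **depth** at most $h$ if every Steiner path has at most $h$ edges;
- **multiplicity** at most $\mu\ge1$ if every Steiner edge is the last edge of at most $\mu$ stems;
- **spread** at most $\Delta\ge2$ if every Steiner node reaches at most $\Delta$ terminals by paths whose other nodes are Steiner nodes.

If every relay has indegree one, we can take $\mu=1$. For relay-free instances we can take $h=\mu=1$. Define
$$p_0=1,\qquad p_j=1-\exp(-p_{j-1}),\qquad \gamma_h=1/p_h .$$
Thus $\gamma_1=\mathrm e/(\mathrm e-1)$ and $\gamma_2\approx2.13$.

▶ **Theorem 2.** *Consider an instance with depth, multiplicity and spread at most $h,\mu,\Delta$, and put $\ell=h+2$. Any feasible solution $x$ of (DST-LP) can be rounded to a solution of cost at most*
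$$\mu\gamma_h\cdot\min\Big\{\ln k+O(\ell\ln\ln k),\ \ \ln\Delta+O\big(\ell+\sqrt{\ell\ln\Delta}\big)\Big\}\cdot c(x).$$
*The algorithm is deterministic and takes time polynomial in $\mu$ and the size of the input.*

In particular, the gap on relay-free instances is $O(\log\Delta)$, however many terminals there are.

▶ **Theorem 3.** *The following hold for all sufficiently large $k$, even with the indegree constraints.*

*(a) For fixed $h\ge1$, some instance of depth $h$ and multiplicity $1$ has gap at least $\gamma_h\ln k-O(\ln\ln k)$. All its relays have indegree one, and for $h=1$ it is relay-free.*

*(b) For fixed $\mu\ge2$, some instance of depth $2$ and multiplicity $\mu$ has gap at least $(\mu/2-o(1))\ln k$.*

So the leading constant in Theorem 2 is exact for $\mu=1$, and at depth two the factor $\mu$ is necessary up to a constant. Our last result extends [9] in another direction.

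▶ **Theorem 4.** *On relay-free instances of $R$-**DST**, the integrality gap is $O(R\log(2R)\log k)$. For infinitely many $R$, there are relay-free instances with $k\le R$ and gap $\Omega(R^{0.0418})$.*

We do not determine the optimal power of $R$.

Our rounding algorithm combines Edmonds' dual growth [6] with greedy purchases in the style of Klein and Ravi [14]; compare also [8]. A tree that joins $j$ components may remove only $j-1$ of them. This loses a factor of two when $j=2$, and gives no progress when $j=1$. We show that such purchases affect only the lower-order term.

Our trees are sampled as in Garg, Konjevod and Ravi [10], on a forest of paths like those in [7, 15]. The recursion for $p_j$ is familiar from this kind of sampling, for example in metric multi-level facility location [1]. Theorem 3 builds on the random groups of [12] and the graph of [21]. Theorem 4 uses the cores and halos of [2, 17] and the majority rule behind the "special" nodes of [9].

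## 2 Preliminaries

Fix a feasible $x$ and delete all edges with $x_e=0$. This does not increase $h$, $\mu$ or $\Delta$. If $c(x)=0$, all remaining edges are free. Otherwise, scale the costs so that $c(x)=1$. Let $d$ denote shortest-path distance. Since $x$ supports a unit flow to each terminal $t$, we have $d(r,t)\le1$.

A **link** is a path from a node of $T$ to a different terminal whose interior nodes are all Steiner nodes. It has at most $\ell$ edges. It **enters** $S\subseteq X$ if it starts outside $S$ and ends in $S$.

▶ **Lemma 5.** *For each nonempty $S\subseteq X$, there is a distribution $f_S$ on links entering $S$ that uses every edge $e$ with probability at most $x_e$.*

**Proof.** Decompose a unit flow from $r$ to a terminal of $S$ into simple paths. Stop each path at its first node in $S$, and keep the part starting at the preceding node of $T$. ◀

### 2.1 The Forest of Stems

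The stems form a forest in which the parent of a stem is obtained by deleting its last edge. Each stem $\sigma$ has a cost $c_\sigma$ and a capacity $x_\sigma$:

- If $\sigma$ is a single node $u$, then $c_\sigma$ is the minimum cost of an edge from $T$ to $u$, and $x_\sigma$ is the total $x$-value of these edges.
- Otherwise, $c_\sigma$ and $x_\sigma$ are the cost and $x$-value of the last edge of $\sigma$.

By the definition of $\mu$, every nondecreasing function $g\ge0$ satisfies
$$\sum_\sigma x_\sigma\, g(c_\sigma)\le\mu\sum_e x_e\,g(c_e).\tag{1}$$

For each single-node stem, fix a cheapest edge from $T$ to it. The **route** of a stem $\sigma$ consists of the fixed edge into its first node, followed by $\sigma$. The costs along the route are those of $\sigma$ and its ancestors.

The **stems of a link** are the nonempty prefixes of its interior. Under $f_S$, the links having $\sigma$ as a stem have probability at most $x_\sigma$.

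### 2.2 Tracking Progress

We maintain a digraph $D$ on $T$, initially empty, and call its edges **arcs**. No arc will enter $r$. An **active set** is a strongly connected component of $D$, other than $\{r\}$, that no arc enters. Every node of $T$ is reachable in $D$ from $r$ or from an active set.

Each active set has one **leader**. Initially every terminal is a leader. When arcs are added, components can only merge, and every new active set contains an old one. Each new active set keeps one of the leaders it contains, and all other leaders **retire**.

▶ **Lemma 6.** *Suppose $S$ is active, some arcs are added, and afterwards $w$ reaches $S$. Then either the leader of $S$ retires or $w$ lies in that leader's new active set. Hence, if $w$ reaches $j$ previously active sets, at least $j-1$ leaders retire.*

**Proof.** If the leader survives, its active set contains $S$ and has no entering arc, so it contains $w$. At most one active set contains $w$. ◀

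## 3 The Rounding Algorithm

This section proves Theorem 2. The algorithm runs over time $\theta\ge0$. Its parameter is a nondecreasing, right-continuous step function $\varepsilon(\theta)\in(0,\frac12]$, chosen in Section 3.3. Put
$$\rho(\theta)=\int_0^\theta\varepsilon(u)\,du\le\theta\,\varepsilon(\theta),\qquad \tau(c)=\rho^{-1}(\ell c)\ge4c .$$
At time $\theta$, an edge or stem of cost $c$ is

- **heavy** if $\theta<c/\Delta$;
- **medium** if $c/\Delta\le\theta<\tau(c)$;
- **light** if $\theta\ge\tau(c)$.

Any $\ell$ light edges cost at most $\rho(\theta)$ in total.

Let $\theta_z$ be the time at which terminal $z$ retires. The **radius** $a(z)$ is $\rho(\theta)$ if $z$ is the root or a current leader, and $\rho(\theta_z)$ otherwise.

Each $S\subseteq X$ has a variable $y_S$, initially zero, which grows at rate $\varepsilon(\theta)$ while $S$ is active. Write $y(w,t)=\sum_{S:\,t\in S,\,w\notin S}y_S$. Arcs are added by three rules.

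**Rule 1 – Tight arcs.** If $t$ lies in an active set that does not contain $w\in T$, and $y(w,t)=d(w,t)$, add the arc $(w,t)$. Nothing is bought yet. This rule ensures that $y(w,t)\le d(w,t)$ always holds.

**Rule 2 – Short connections.** Suppose that $t$ lies in an active set $S$, that some $z\notin S$ reaches $w$ in $D$, and that $d(w,t)\le a(z)$. Then add $(w,t)$ and buy a shortest $w$–$t$ path. Here $w\notin S$, because no arc enters $S$.

**Rule 3 – Trees.** A **top stem** is a medium stem whose proper ancestors are all light. For a top stem $\sigma$, consider its subtree with all heavy stems and their descendants removed. For $\pi$ in this subtree, let $\nu_\pi$ be the minimum capacity on the path from $\sigma$ to $\pi$, including both ends.

Form a random set $Q$ of stems as follows. Include $\sigma$. Whenever $\pi$ is included, include each remaining child $\pi'$ independently with probability $\nu_{\pi'}/\nu_\pi$. Then $\Pr[\pi\in Q]=\nu_\pi/x_\sigma$.

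A stem **touches** $S$ if a light edge goes from its last node into $S$. Let $J$ be the number of active sets touched by stems in $Q$, and let $M$ be the total cost of the medium stems in $Q$. The rule applies if
$$(\theta-\rho(\theta))\,\mathbf E[J]\ge\theta+\mathbf E[M].\tag{2}$$

In that case, choose an outcome with $(\theta-\rho(\theta))J\ge\theta+M$. For each touched set $S$, buy the route of one stem of $Q$ touching it, together with a light edge from its last node to some $t_S\in S$. All these routes start at the same $w\in T$. Add the arcs $(w,t_S)$ for $t_S\neq w$. The purchase costs at most
$$M+J\rho(\theta)\le(J-1)\theta.\tag{3}$$
Since $M\ge c_\sigma>0$, we have $J\ge2$.

**Algorithm 1** Rounding $x$.

```
while some set is active do
    if one of Rules 1–3 applies, apply it
    else increase θ and y until a rule applies
Scan the arcs of D in reverse order of insertion, deleting an arc
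    whenever r still reaches every terminal without it.
Buy a shortest w–t path for each surviving Rule 1 arc (w,t).
return the set F of all edges bought
```

Every application of a rule adds a new arc. Rule 2 with $z=w=r$ shows that the loop ends by time $\rho^{-1}(1)$. Every surviving arc is realized by a path in $F$, so $F$ is feasible. The running time is treated in Appendix A.

From now on, "at time $\theta$" refers to the state after all rule applications at that time. Let $m(\theta)$ be the number of active sets in this state.

### 3.1 Analysis of the Purchases

▶ **Lemma 7.** $c(F)\le\int_0^\infty(1+3\varepsilon(\theta))\,m(\theta)\,d\theta$.

**Proof.** Since $m$ counts leaders, we have $\int m=\sum_{z\in X}\theta_z$ and
$$Y:=\int\varepsilon m=\sum_{z\in X}\rho(\theta_z)=\sum_Sy_S .$$

*Rule 3.* By (3) and Lemma 6, a purchase at time $\theta$ costs at most $\theta$ per leader that it retires. The total is at most $\int m$.

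*Rule 2.* For $b>0$, let $Z_b=\{z\in X:\rho(\theta_z)\ge b\}$. Consider an application with $d(w,t)\ge b$. Then $z\in Z_b\cup\{r\}$, and the leader of $S$ lies in $Z_b$. By Lemma 6, either this leader retires or two components that meet $Z_b$ merge. Each of these events happens at most $|Z_b|$ times. The total cost is thus at most $\int_0^\infty2|Z_b|\,db=2Y$.

*Rule 1.* We claim that at most one surviving arc enters any set $S$ that was ever active. All arcs entering $S$ were inserted after $S$ became strongly connected. So $S$ is still strongly connected at the moment when the scan has just finished examining these arcs.

At that moment, take a path from $r$ that stops at its first node in $S$. Every arc entering $S$, other than the last arc of this path, is redundant. It was then also redundant when it was examined, so it has been deleted. This proves the claim.

Each Rule 1 arc has $d(w,t)=y(w,t)$. By the claim, the surviving ones cost at most $\sum_Sy_S=Y$. ◀

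### 3.2 Bounding the Number of Active Sets

At any time, Rule 2 does not apply. Hence every active set $S$ satisfies:
$$\text{if }t\in S,\ z\text{ reaches }w\text{ in }D,\text{ and }d(w,t)\le a(z),\text{ then }z\in S.\tag{4}$$

Say that an active set $S$ **charges** an edge $e$ if some link entering $S$ has only light edges and has $e$ as a most expensive edge. A light edge stays light for the rest of the run. The next lemma shows that it is nevertheless charged only briefly.

▶ **Lemma 8.** *At any time, at most one set charges $e$. The times at which $e$ is charged have total length at most $\tau(c_e)$.*

**Proof.** For $i=1,2$, suppose that $S_i$ charges $e$ at time $\theta^{(i)}$ through a link from $w_i$ to $t_i$, where $\theta^{(1)}\le\theta^{(2)}$. Follow link $i$ up to $e$, and link $j$ after $e$. This walk has only Steiner nodes in its interior, and all its edges cost at most $c_e$. Removing cycles gives
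$$d(w_i,t_j)\le\ell c_e\le\rho(\theta^{(1)})\qquad\text{for all }i,j\in\{1,2\}.\tag{5}$$

At time $\theta^{(1)}$, let $z$ be the root or a leader that reaches $w_1$. From then on, $a(z)\ge\rho(\theta^{(1)})$. Applying (4) at both times gives $z\in S_1$ and $z\in S_2$. Components only merge, so $S_1\subseteq S_2$, with equality if the times are equal.

The sets that ever charge $e$ therefore form a chain. Take $S_1$ to be the smallest and $S_2$ the largest. Every set in the chain contains $t_1$ and excludes $w_2$. If $I$ is the set of times at which $e$ is charged, (5) gives
$$\int_I\varepsilon\le y(w_2,t_1)\le d(w_2,t_1)\le\ell c_e=\rho(\tau(c_e))\le\tau(c_e)\,\varepsilon(\tau(c_e)).$$
All times in $I$ are at least $\tau(c_e)$, and $\varepsilon$ is nondecreasing. So $I$ has length at most $\tau(c_e)$. ◀

For an active set $S$ and a stem $\pi$, let $\varphi_S(\pi)$ be the $f_S$-probability of the links that have $\pi$ as a stem, have no heavy stem, and end with a light edge.

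▶ **Lemma 9.** *For a top stem $\sigma$, some stem of $Q$ touches $S$ with probability at least $p_h\,\varphi_S(\sigma)/x_\sigma$.*

**Proof.** Let $q_\pi$ be the probability, given $\pi\in Q$, that $\pi$ or one of its descendants in $Q$ touches $S$. Note that $\varphi_S(\pi)\le\nu_\pi$. We prove by induction on $j$ that $q_\pi\ge p_j\varphi_S(\pi)/\nu_\pi$ whenever $\pi$ has at least $h-j$ edges.

If $\pi$ touches $S$, then $q_\pi=1$. Otherwise, $\varphi_S(\pi)=\sum_{\pi'}\varphi_S(\pi')$, where $\pi'$ ranges over the non-heavy children of $\pi$. For $j=0$ this sum is empty. For $j>0$,
$$q_\pi=1-\prod_{\pi'}\Big(1-\frac{\nu_{\pi'}}{\nu_\pi}q_{\pi'}\Big)\ge1-\exp\Big(-p_{j-1}\frac{\varphi_S(\pi)}{\nu_\pi}\Big)\ge p_j\frac{\varphi_S(\pi)}{\nu_\pi}.$$
The last step uses the concavity of $u\mapsto1-\exp(-p_{j-1}u)$ on $[0,1]$. Now take $\pi=\sigma$ and $j=h$. ◀

▶ **Lemma 10.** *Fix $\theta_0\ge0$. Let $I(c)$ be the set of times between $\theta_0$ and the end of the loop at which cost $c$ is medium. If $g$ is nondecreasing and*
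$$g(c)\ge c\int_{I(c)}\frac{1+8\varepsilon(\theta)}{\theta}\,d\theta\qquad\text{for all }c\ge0,$$
*then*
$$c(F)\le3k\theta_0+\mu\gamma_h\sum_ex_e\big(11\,\tau(c_e)+g(c_e)\big).$$

**Proof.** Times before $\theta_0$ contribute at most $3k\theta_0$ to Lemma 7. At later times, $m(\theta)$ is the total mass of the distributions $f_S$ over all active sets $S$. Assign each link to the first case below that applies. Put $\Lambda=\sum_ex_e\tau(c_e)$.

**Case (i): all edges are light.** Assign the link to a most expensive edge. By Lemmas 5 and 8, this mass has time integral at most $\Lambda$.

**Case (ii): the last edge $e$ is not light.** At most one active set contains the head of $e$. So $e$ carries mass at most $x_e$, and only before time $\tau(c_e)$.

**Case (iii): all stems are light.** The first edge $e$ is then the only non-light edge, and its head is a Steiner node $u$. Let $w$ be the tail of the fixed cheapest edge from $T$ to $u$. That edge is light, so $w$ is within distance $\rho(\theta)$ of the end of the link. Fix a node $z$ that reaches $w$ and is the root or a leader. By (4), $z\in S$.

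Hence at most one active set uses $e$ in this way. Again $e$ carries mass at most $x_e$, and only before time $\tau(c_e)$. Cases (ii) and (iii) concern different edges, so their combined integral is at most $\Lambda$.

**Case (iv): some stem $\sigma$ is heavy.** Links with stem $\sigma$ end in at most $\Delta$ active sets. They have mass at most $\Delta x_\sigma$, and $\sigma$ is heavy only before time $c_\sigma/\Delta$. By (1), the integral is at most $\sum_\sigma x_\sigma c_\sigma\le\mu\Lambda/4$.

**Case (v): all other links.** Such a link has a top stem, no heavy stem, and a light last edge. Since (2) fails for every top stem $\sigma$, Lemma 9 gives
$$\sum_S\varphi_S(\sigma)\le\gamma_hx_\sigma\mathbf E[J]\le\frac{\gamma_h}{1-\varepsilon(\theta)}\Big(x_\sigma+\frac{x_\sigma\mathbf E[M]}\theta\Big).$$
Here $x_\sigma\mathbf E[M]$ is at most the sum of $x_\pi c_\pi$ over the medium stems in the subtree of $\sigma$. Distinct top stems have disjoint subtrees. The mass in this case is therefore at most
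$$\frac{\gamma_h}{1-\varepsilon(\theta)}\sum_{\pi\text{ medium}}x_\pi\Big(1+\frac{c_\pi}\theta\Big).$$

Now multiply by $1+3\varepsilon\le\frac52$ and integrate. Cases (i)–(iv) contribute at most $\frac52(2+\mu/4)\Lambda\le6\mu\Lambda$. Since $\frac{1+3\varepsilon}{1-\varepsilon}\le1+8\varepsilon\le5$, Case (v) contributes at most $\gamma_h\sum_\pi x_\pi(5\tau(c_\pi)+g(c_\pi))$. Applying (1) finishes the proof. ◀

### 3.3 Choosing the Growth Rate

**Proof of Theorem 2.** We run the algorithm with two choices of $\varepsilon$ and keep the cheaper result.

*The bound in $\Delta$.* Take $\varepsilon\equiv1/K$ for an integer $K\ge2$, and $\theta_0=0$. Then $\tau(c)=\ell Kc$, and we can use $g(c)=c(1+8/K)\ln(\Delta\ell K)$. Lemma 10 gives
$$c(F)\le\mu\gamma_h\big(\ln\Delta+O(\ell K+(\ln\Delta)/K)\big).$$
Choose $K$ of order $1+\sqrt{(\ln\Delta)/\ell}$.

*The bound in $k$.* Take $\theta_0=1/k$. Let $s(\theta)$ count the integers $1\le j\le\log_2k$ with $\theta<2^{-j}$, and set
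$$\varepsilon(\theta)=\frac1{2+s(\theta)/(44\ell)}.$$
Since $s(\theta/2)\le s(\theta)+1$,
$$\rho(\theta)\ge\frac\theta2\,\varepsilon(\theta/2)\ge\frac{\theta}{6+s(\theta)/(22\ell)}.$$
Writing $s_c=s(\tau(c))$ and taking $\theta=\tau(c)$, we obtain
$$11\,\tau(c)\le c\,(66\ell+s_c/2).$$

The loop ends by time $3$, because $\rho(3)\ge1$. Also, $\tau(c)<2^{-s_c}$ whenever $s_c\ge1$. Hence $I(c)\subseteq[1/k,\,3\cdot2^{-s_c}]$. Summing over dyadic intervals gives
$$\Gamma:=8\int_{1/k}^3\frac{\varepsilon(\theta)}\theta\,d\theta=O\Big(\sum_{0\le j\le\log_2k}\frac1{2+j/(44\ell)}\Big)=O(\ell\ln\ln k).$$

We may therefore use $g(c)=c(\ln(3k)-s_c\ln2+\Gamma)$. This function is nondecreasing, since $s_c$ is nonincreasing and at most $\log_2k$. As $\ln2>\frac12$,
$$11\tau(c)+g(c)\le c\,(\ln(3k)+\Gamma+66\ell).$$
Lemma 10 and $c(x)=1$ give the claimed bound. ◀

## 4 Lower Bounds

Let $B=\lceil2\ln^2k\rceil$ and $B'=B^2+B$.

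▶ **Lemma 11.** *Draw $B$ of $B'$ objects uniformly without replacement. Suppose that object $i$, if drawn, succeeds independently with probability $f_i$, and that $\sum_if_i\le Bs$. Then the probability of no success is at least*
$$\exp(-s)(1-s^2/B)\ge\exp(-s)-1/B.$$

**Proof.** The displayed inequality holds because $s^2\exp(-s)\le1$. Its left side is negative if $s>B$, so assume $s\le B$. Given any history, the next draw succeeds with probability at most $Bs/(B'-B)=s/B$. So no draw succeeds with probability at least $(1-s/B)^B$. Now use $1-u\ge\exp(-u)(1-u^2)$ for $u\in[0,1]$, followed by Bernoulli's inequality. ◀

A **gadget** is a digraph on $r$ and some Steiner nodes, with costs $c$, capacities $\xi$, and a random set $U$ of Steiner nodes. We require that:

1. $\xi(\delta^{in}(v))\le1$ for every node $v$, and $\xi$ supports a unit flow from $r$ to every outcome of $U$;
2. for every edge set $Z$, the probability that $Z$ contains a path from $r$ to $U$ is at most $c(Z)$.

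▶ **Lemma 12.** *Suppose a gadget has $N$ edges and $s:=\ln\frac{k}{2B'N}>0$. Then $k$ terminals without outgoing edges can be attached to $B'$ copies of the gadget, sharing only $r$, so that the gap is at least $\frac B{B+1}\cdot\frac s{c(\xi)}$. This holds with the indegree constraints.*

**Proof.** Each terminal independently chooses $B$ distinct copies uniformly at random. In each chosen copy it samples $U$ independently and receives a zero-cost edge from every node of $U$.

Put $x=\xi/B$ on every copy. Each terminal can receive flow $1/B$ through each of its copies, and we give its incoming edges these flow values. This solution is feasible, satisfies the indegree constraints, and costs $(B+1)c(\xi)$.

Fix a set $Z$ of gadget edges with $c(Z)\le Bs$. By Lemma 11 and $s^2\le B/2$, it misses a given terminal with probability at least $\exp(-s)/2=B'N/k$. So it serves all terminals with probability at most $\exp(-B'N)$. There are at most $2^{B'N}$ such sets $Z$. Hence, for some outcome, every feasible solution costs more than $Bs$. ◀

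**Proof of Theorem 3(a).** Take a complete $B'$-ary out-tree of height $h$, with an edge from $r$ to its top node. Select the top node, and recursively select $B$ random children of every selected non-leaf. Let $U$ be the set of selected leaves. Give each edge into a node of height $j$ capacity $B^{j-h}$. Splitting flow evenly among selected children proves Property 1.

Set $\alpha_0=1$. For $j\ge1$, let $\alpha_j+\beta_js$ be the tangent to $1-\exp(-s)$ at $s=p_{j-1}$. Then $\alpha_j\ge0$, $0<\beta_j\le1$, and $p_j=\alpha_j+\beta_jp_{j-1}$. Consequently,
$$p_h=\sum_{j=0}^h\alpha_j\,\beta_{j+1}\cdots\beta_h .$$
Give each edge into a node of height $j$ the cost $(\alpha_j+1/B)\,\beta_{j+1}\cdots\beta_h\,B^{j-h}$. Summing over the levels gives
$$c(\xi)\le(1+1/B)^h\big(p_h+(h+1)/B\big).$$

For Property 2, fix $Z$. Let $f_v$ be the probability, given that $v$ is selected, that $Z$ contains the edge into $v$ and a path from $v$ to $U$. Then $f_v=0$ unless the edge into $v$ lies in $Z$, and $f_v\le\alpha_0$ at a leaf. If $v$ has height $j\ge1$, apply Lemma 11 with $s=\frac1B\sum_{v'}f_{v'}$, where $v'$ ranges over the children of $v$. By concavity,
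$$f_v\le1-\exp(-s)+\frac1B\le\alpha_j+\frac1B+\frac{\beta_j}B\sum_{v'}f_{v'} .$$
Expanding this inequality along the edges of $Z$ bounds $f$ at the top node by $c(Z)$.

For fixed $h$ we have $\ln(2B'N)=O(\ln\ln k)$ and $c(\xi)\le p_h+O(1/\ln^2k)$. Lemma 12 gives a gap of at least $\gamma_h\ln k-O(\ln\ln k)$. Every Steiner node has indegree one, and for $h=1$ there are no relays. ◀

Together with Theorem 2 for $h=\mu=1$, this proves Theorem 1.

**Proof of Theorem 3(b).** Let $q=\mu^2$. Create a node $u_A$ for each $(\mu-1)$-subset $A$ of $[q]$, and nodes $v_C,v'_C$ for each $\mu$-subset $C$. The edges are

- $(r,u_A)$, of cost $(\mu-1)/q$;
- $(u_A,v_C)$ for $A\subset C$, of cost $0$;
- $(v_C,v'_C)$, of cost $1/q$.

All capacities equal $1/\binom{q-1}{\mu-1}\le1/\mu$. Let $U=\{v'_C:i\in C\}$ for a uniformly random $i\in[q]$.

The paths $r,u_A,v_{A\cup\{i\}},v'_{A\cup\{i\}}$ with $i\notin A$ are edge-disjoint, which gives Property 1. If $Z$ reaches $v'_C$, then it contains $(v_C,v'_C)$, and $C$ adds just one element to some $A$ with $(r,u_A)\in Z$. So $Z$ serves at most $q\,c(Z)$ values of $i$, which gives Property 2. Finally,
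$$c(\xi)=\frac{\mu-1}{q-\mu+1}+\frac1\mu\le\frac2\mu .$$
The depth is $2$ and the multiplicity is $\mu$. Lemma 12 completes the proof. ◀

## 5 Higher Connectivity

This section proves Theorem 4. Let $x$ be feasible for the $R$-**DST** relaxation of a relay-free instance. We raise the connectivity one unit at a time. Suppose $F$ has $\lambda<R$ edge-disjoint paths from $r$ to every terminal.

Call $S\subseteq V-\{r\}$ **tight** if it contains a terminal and exactly $\lambda$ edges of $F$ enter it. Set $\bar x_e=x_e/(R-\lambda)$ for $e\notin F$, and $\bar x_e=0$ for $e\in F$. Since $x\le1$, every tight set has $\bar x(\delta^{in}(S))\ge1$.

By submodularity, two tight sets that share a terminal have tight union and intersection. Let $C_1,\dots,C_m$ be the minimal tight sets, called **cores**. A tight set that shares a terminal with a core contains that core. In particular, $m\le k$.

The **halo** $H_i$ is the union of the tight sets that contain $C_i$ and no other core. It is itself such a set. Distinct halos share no terminal, since otherwise their intersection would contain a core. An edge set **finishes** $i$ if it has an edge entering every tight $S$ with $C_i\subseteq S\subseteq H_i$.

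### 5.1 One Phase

▶ **Lemma 13.** *There is a random $A\subseteq E-F$, of expected cost $O(\lambda+1)\,c(\bar x)$, that finishes each $i$ with probability at least $1/2$.*

**Proof.** Fix a terminal $t_i\in C_i$ and $\lambda$ edge-disjoint $r$–$t_i$ paths in $F$. Obtain $F_i$ from $F$ by reversing these paths. A set $S\subseteq V-\{r\}$ containing $t_i$ is tight exactly when no edge of $F_i$ enters it.

Start with $A=\emptyset$. Let $W_i$ be the set of nodes reachable from $V-H_i$ using $F_i\cup A$. Once $t_i\in W_i$, the index $i$ is finished.

*Ownership.* A **source** is a Steiner node with an outgoing Steiner edge. As there are no relays, all edges into a source come from $T$.

- If a source $u$ has an incoming edge in $F$, designate one. If its tail lies in $H_i$, then $i$ **owns** $u$. If it enters $H_i$, then $u$ is a **junction** of $i$.
- Otherwise $u$ is **fresh**, and we put $b_u=\bar x(\delta^{in}(u))$. Here $i$ owns $u$ if more than half of $b_u$ comes from $H_i$.

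A source has at most one owner. Each $i$ has at most $\lambda$ junctions, since $H_i$ is tight.

An edge of $E-F$ is **private** to $i$ if one of its ends is a terminal in $H_i$, or if $i$ owns its tail. Each edge is private to at most two indices. Let $P_i$ be the sum of $c_e\bar x_e$ over the edges private to $i$. Then $\sum_iP_i\le2c(\bar x)$.

*A round.* Each edge $e\notin F$ independently receives a Poisson number of **tokens**, with mean $\bar x_e$. A token adds $e$ to $A$. If the head of $e$ is a fresh source $u$, the token also adds each Steiner edge $e'\notin F$ leaving $u$, independently with probability $\min\{1,\bar x_{e'}/b_u\}$. The expected cost is at most $2c(\bar x)$.

Consider an index $i$ with $t_i\notin W_i$ at the start of the round. Its **targets** are $t_i$ and its junctions outside $W_i$. We show that, with constant probability, an extra cost of at most $2P_i$ brings a target into $W_i$.

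Give $F_i$ infinite capacities, and give $E-F$ the capacities $\bar x$. A set that contains all targets and avoids $W_i$ is either tight or entered by $F_i$. So there is a unit flow from $W_i$ to the targets. Decompose it into simple paths that meet $W_i$ only at their first node and the targets only at their last. Their interior nodes lie in $H_i$ and are not junctions of $i$.

Call a path **good** if its private edges cost at most $2P_i$. By Markov's inequality, good paths carry flow at least $1/2$. The **key** of a good path is its last edge from $E-F$ that is not private to $i$. If some good path has no key, we add its private edges and gain a target. Assume from now on that all good paths have keys.

A token is **useful** if the edges it adds lead from $W_i$ to the head of a key. Given a useful token, we add the private edges of the corresponding path and gain a target. The number of useful tokens is Poisson. We claim that its mean is at least $1/16$.

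**Case (i): good paths whose key is their first edge carry flow at least $1/4$.** These keys have total $\bar x$-value at least $1/4$, and every token on them is useful.

**Case (ii): the other good paths carry flow at least $1/4$.** The key of such a path has both ends in $H_i$ and is not private, so it is a Steiner edge. Its tail $u$ is neither owned by $i$ nor a junction of $i$. Hence $u$ is fresh, and no edge of $F_i$ enters it.

Let $\varphi_u$ be the flow on those paths of this case whose key leaves $u$. Then $\varphi_u\le b_u$. Since $i$ does not own $u$, the edges from $V-H_i$ to $u$ have total $\bar x$-value at least $b_u/2$. A token on one of them is useful with probability at least $1-\exp(-\varphi_u/b_u)\ge\varphi_u/(2b_u)$. The mean is therefore at least $\sum_u\varphi_u/4\ge1/16$.

Thus, whatever happened in earlier rounds, $i$ gains a target with probability at least $\eta=1-\exp(-1/16)$. After at most $\lambda+1$ gains we have $t_i\in W_i$. By Markov's inequality, $\lceil2(\lambda+1)/\eta\rceil$ rounds finish $i$ with probability at least $1/2$. Each round has expected cost at most $2c(\bar x)+2\sum_iP_i\le6c(\bar x)$. ◀

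### 5.2 Proof of Theorem 4

*Upper bound.* Add the set $A$ from Lemma 13 to $F$. The new cores contain disjoint, nonempty collections of old cores. No such collection consists of a single finished core. Hence the expected number of cores is at most $3m/4$.

After $O(\log k)$ phases in expectation, no tight set remains and the connectivity is at least $\lambda+1$. The total expected cost is
$$O(\log k)\sum_{\lambda=0}^{R-1}\frac{\lambda+1}{R-\lambda}\,c(x)=O(R\log(2R)\log k)\,c(x).$$

*Lower bound.* Li and Laekhanukit [16] give, for arbitrarily large $n$, a five-layered $n$-node **DST** instance with integrality gap $\Omega(n^{0.0418})$. Add isolated Steiner nodes until there are $n-1$ Steiner nodes, and let $R=n$. We pad the instance with free paths, in the spirit of [4].

Replace each Steiner node $v$ by two nodes $v^+,v^-$. Add zero-cost edges $(r,v^+)$, $(v^+,v^-)$, and $(v^-,t)$ for every terminal $t$. Replace each original edge $(u,v)$ by $(u^+,v^-)$ at the same cost, where $r^+=r$ and $t^-=t$. The new instance is relay-free and has $k\le R$.

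For each terminal $t$, the free paths $r,v^+,v^-,t$ carry $R-1$ units of flow. Their residual graph contains the edges $(v^-,v^+)$, and its simple $r$–$t$ paths correspond exactly to the $r$–$t$ paths of the original instance. The integer optimum is therefore unchanged.

Likewise, an original unit flow to $t$ becomes an augmenting flow, since it sends at most one unit through each Steiner node. So the LP optimum does not increase, and the gap is $\Omega(R^{0.0418})$. ◀

## References

1. J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for k-level uncapacitated facility location. In *ICALP*, 2012.
2. C.-H. Chan, B. Laekhanukit, H.-T. Wei, and Y. Zhang. Polylogarithmic approximation algorithm for k-connected directed Steiner tree on quasi-bipartite graphs. arXiv:1911.09150, 2019.
3. M. Charikar, C. Chekuri, T.-Y. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 33(1):73–91, 1999.
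4. J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta. Approximating rooted Steiner networks. *ACM Trans. Algorithms*, 11(2), 2014.
5. S. Cohen, L. Kamma, and A. Niklanovits. A new approach for approximating directed rooted networks. arXiv:2407.07543, 2024.
6. J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards*, 71B:233–240, 1967.
7. Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In *IPCO*, 2014.
8. Z. Friggstad, J. Könemann, and M. Shadravan. A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs. In *SWAT*, 2016.
9. Z. Friggstad and H. Sun. A logarithmic integrality gap for generalizations of quasi-bipartite instances of directed Steiner tree. In *SWAT*, 23:1–23:15, 2024.
10. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37(1):66–84, 2000.
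11. M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
12. E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 36(5), 2007.
13. T. Hibi and T. Fujito. Multi-rooted greedy approximation of directed Steiner trees with applications. In *WG*, 2012.
14. P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.
15. B. Laekhanukit. Approximating directed Steiner problems via tree embedding. arXiv:1511.06559, 2015.
16. S. Li and B. Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. arXiv:2110.13350, 2021.
17. Z. Nutov. On rooted k-connectivity problems in quasi-bipartite digraphs. In *CSR*, 2021.
18. K. Pashkovich, M. Pozzi, and L. Sanità. A simple path-based LP relaxation for directed Steiner tree. arXiv:2603.02825, 2026.
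19. T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.
20. J. Zhang. Approximating the two-level facility location problem via a quasi-greedy approach. *Math. Program.*, 108:159–176, 2006.
21. L. Zosin and S. Khuller. On directed Steiner trees. In *SODA*, 2002.

## A Running Time of Algorithm 1

We assume that $c$ and $x$ are rational. There are at most $n+\mu|E|$ stems and $O(k^2)$ rule applications. Each cost changes class at most twice, and $\varepsilon$ has $O(\log k)$ steps.

Between these events, the rules are described by polynomially many non-strict linear conditions on $\theta$. For Rule 3, $\mathbf E[M]$ is an explicit sum, and $\mathbf E[J]$ is computed by the product formula in the proof of Lemma 9. The next event time can therefore be found exactly.

The same formulas apply when some sampling probabilities are fixed to $0$ or $1$. The method of conditional expectations thus finds the outcome required by Rule 3.

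It remains to bound the size of the numbers. An event time not produced by Rule 1 depends only on the input and the current combinatorial state, and has polynomial bit length. At a Rule 1 event, $\rho(\theta)\le1$ is an integer combination of one distance and the values of $\rho$ at earlier events. All these values therefore have a common denominator of polynomial bit length. ◀
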